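\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\infn}[1]{\|#1\|_\infty}
\newcommand{\val}[1]{\mathit{Val}(#1)}
\newcommand{\ps}{\mathit{PreSum}}
\newcommand{\Wh}{\widehat{W}}

\begin{document}
\title{A Short Proof of the Error Bound for Neural Network Reduction by Bisimulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Bisimulation Error Bound}
\institute{}
\maketitle

\begin{abstract}
Prabhakar bounded the change in the output of a neural network when its nodes are merged along an approximate bisimulation. We give a short, self-contained proof of this bound, consisting of one three-term identity and one linear recurrence. The proof dispenses with approximately consistent valuations and halves the factor by which the bound grows in each layer. The published statement needs corrections for input errors and for biases. We make these corrections and show by examples that they cannot be omitted.
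\end{abstract}

\section{Introduction}
The cost of verifying a neural network (NN) rises quickly with its size. It is therefore useful to replace a network by a smaller one, provided that the distance between their outputs is known.

Bisimulation~\cite{milner,larsen} and its approximate versions~\cite{girard} are standard means of reducing a system with such guarantees. Prabhakar~\cite{prabhakar} adapted them to neural networks. In a $\delta$-bisimulation, the nodes of a group have the same activation function, and they agree up to $\delta$ on their biases and on the total weight received from each group of the preceding layer. Merging the groups preserves the semantics when $\delta=0$~\cite[Theorem~1]{prabhakar}. The main theorem~\cite[Theorem~2]{prabhakar} extends this to every $\delta$. It bounds the deviation after $k$ layers by $b\,[(2a)^k-1]/(2a-1)$, where $a$ bounds the amplification in one layer and $b$ is proportional to $\delta$.

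The original proof maintains two invariants: merged nodes have values close to each other, and these values are close to the value in the reduced network. A one-layer lemma propagates the second invariant by a long expansion into error terms. A separate proposition then recovers the first invariant, at the cost of a factor of $2$ per layer.

We keep only the second invariant, and replace the expansion by a single identity. The one obstacle is that $b$ involves a bound $M$ on the values of the \emph{given} network, which the values of the reduced network may exceed. The original proof passes over this point. We handle it by splitting the error at the point of $[-M,M]$ nearest to the reduced value. This point lies between the reduced value and every original value, so the split costs nothing. The result is the smaller bound $b\,(1+a+\cdots+a^{k-1})$.

The statement printed in~\cite{prabhakar} is not literally true. Besides a misprint noticed in~\cite{chau}, it omits the contribution of the input error, and it uses a value of $M$ that can be invalid in the presence of biases. Our theorem covers all the networks, partitions, reduced networks and inputs of the original statement. It implies the original bound under the two assumptions that the original proof makes implicitly, and we show that the original bound fails without either of them.

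\paragraph{Related work.}
The definitions and the problem are taken from~\cite{prabhakar}, whose arXiv version we cite. We know of no other proof of its error bound. Ressi et al.~\cite{ressi} identify NN-bisimulation with exact lumpability~\cite{buchholz} and extend the exact reduction to proportional weights. Boldi et al.~\cite{boldi} study exact and approximate reductions of weighted graphs through fibrations, and Xiang and Shao~\cite{xiang} compute the distance between two networks by reachability analysis. The closest error bounds are those of Ashok et al.~\cite{ashok} and Chau et al.~\cite{chau}. Both start from a bound on the distance between the value of a removed node and that of its replacement, whereas a $\delta$-bisimulation constrains only the parameters of the network. Propagating a single error through the layers is a standard method, used in those two papers and, for instance, in~\cite{mehrabi}; see~\cite{michel} for error bounds on aggregated Markov chains. Truncating a number to an interval is also a familiar device. Our contribution is to use it in Lemma~\ref{lem:step}, so that the standard method gives the constants of~\cite{prabhakar} in a few lines.

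\section{Preliminaries}
We write $[k]=\{0,\ldots,k\}$ and $(k]=\{1,\ldots,k\}$. A \emph{valuation} of a finite non-empty set $X$ is a function $v:X\to\reals$, and $\val{X}$ is the set of these functions. We put $\infn{v}=\max_{s\in X}|v(s)|$.

\paragraph{Partitions.}
A partition of $X$ is a family of disjoint non-empty sets, called \emph{groups}, whose union is $X$. The group containing $s$ is written $\hat s$.

\section{Neural Networks}
This section recalls the network model of~\cite{prabhakar} and its semantics.

\begin{definition}
A neural network $\cN$ has disjoint finite non-empty layers of nodes $\cS_0,\ldots,\cS_k$. For each $i\in(k]$, it has weights $W_i:\cS_{i-1}\times\cS_i\to\reals$, and each node $t\in\cS_i$ has a bias $\beta_i(t)\in\reals$ and an activation function $A_i(t):\reals\to\reals$. The pre-sum of $t\in\cS_i$ with respect to $B\subseteq\cS_{i-1}$ is
\[\ps_i(B,t)=\sum_{s\in B}W_i(s,t).\]
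\end{definition}

\begin{definition}
Layer $i$ computes the map $\sem{\cN}_i:\val{\cS_{i-1}}\to\val{\cS_i}$ with
\[\sem{\cN}_i(u)(t)=A_i(t)\Big(\sum_{s\in\cS_{i-1}}W_i(s,t)\,u(s)+\beta_i(t)\Big).\]
Let $\sem{\cN}^0$ be the identity, and let $\sem{\cN}^i=\sem{\cN}_i\circ\sem{\cN}^{i-1}$. The network computes $\sem{\cN}=\sem{\cN}^k$.
\end{definition}

A partition $\cP$ of $\cN$ consists of a partition $\cP_i$ of $\cS_i$ for each $i\in[k]$. We abbreviate
\[|\cS|=\max_i|\cS_i|,\qquad |\cP|=\max_i|\cP_i|,\qquad \infn{W}=\max_i\infn{W_i}.\]

\paragraph{A note on Lipschitz constants.}
In Section~\ref{sec:approx}, as in~\cite{prabhakar}, the activation functions have a common Lipschitz constant $L(A)$. That is, each of them satisfies $|f(x)-f(y)|\le L(A)|x-y|$. For comparison with~\cite{prabhakar}, we also let $L(\cN)$ be a common Lipschitz constant of the maps $\sem{\cN}^i$, $i\in[k]$, in the infinity norm. Then
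\begin{equation}\label{eq:size}
\infn{\sem{\cN}^i(v)}\le L(\cN)\infn{v}+\infn{\sem{\cN}^i(0)}.
\end{equation}
The last term vanishes, for instance, in ReLU networks without biases.

\section{Exact Bisimulation and Semantic Equivalence}
We define the exact and approximate notions together. We then treat the exact case, which needs no assumption on the activation functions.

\begin{definition}
Let $\delta\ge0$. A partition $\cP$ of $\cN$ is a $\delta$-bisimulation if, for all $i\in(k]$, all $B\in\cP_{i-1}$ and all $t,t'$ in a common group of $\cP_i$, we have $A_i(t)=A_i(t')$,
\[|\beta_i(t)-\beta_i(t')|\le\delta\quad\text{and}\quad|\ps_i(B,t)-\ps_i(B,t')|\le\delta.\]
A bisimulation is a $0$-bisimulation.
\end{definition}

\begin{definition}\label{def:red}
For a $\delta$-bisimulation $\cP$, the set $\cN/_\delta\cP$ of reduced networks consists of the following networks with layers $\cP_0,\ldots,\cP_k$. A node $C\in\cP_i$, $i\in(k]$, has the activation function of its members and the bias of one of its members. The weight $\Wh_i(B,C)$ equals $\ps_i(B,t')$ for some $t'\in C$. The member may be chosen separately for each weight and each bias.
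\end{definition}

When $\delta=0$, all choices give the same network, written $\cN/\cP$. A valuation $v\in\val{\cS_i}$ is \emph{$\cP$-consistent} if it is constant on each group. Its \emph{abstraction} $\alpha(v)\in\val{\cP_i}$ is then given by $\alpha(v)(\hat s)=v(s)$.

\begin{theorem}\label{thm:exact}
If $\cP$ is a bisimulation and $v\in\val{\cS_0}$ is $\cP$-consistent, then so is $\sem{\cN}(v)$, and $\alpha(\sem{\cN}(v))=\sem{\cN/\cP}(\alpha(v))$.
\end{theorem}
\begin{proof}
Let $v_i=\sem{\cN}^i(v)$ and $\hat v_i=\sem{\cN/\cP}^i(\alpha(v))$. It suffices to show that $v_i(s)=\hat v_i(\hat s)$ for all $s\in\cS_i$. This holds for $i=0$. If it holds for $i-1$, then for $t\in\cS_i$,
\[\sum_{s\in\cS_{i-1}}W_i(s,t)\,v_{i-1}(s)=\sum_{B\in\cP_{i-1}}\Wh_i(B,\hat t)\,\hat v_{i-1}(B),\]
because $\Wh_i(B,\hat t)=\sum_{s\in B}W_i(s,t)$. The nodes $t$ and $\hat t$ have the same bias and activation function, so $v_i(t)=\hat v_i(\hat t)$.\qed
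\end{proof}

\section{Approximate Bisimulation and Semantic Closeness}\label{sec:approx}
In this section, the value at a node is only required to be close to the value at its group.

\begin{definition}
For $u\in\val{\cS_i}$ and $\epsilon\ge0$, the $\epsilon$-abstraction $\alpha^\epsilon(u)$ is the set of $\hat u\in\val{\cP_i}$ with $|\hat u(\hat s)-u(s)|\le\epsilon$ for all $s\in\cS_i$.
\end{definition}

Fix a $\delta$-bisimulation $\cP$, a reduced network $\cN'\in\cN/_\delta\cP$ and a number $M\ge0$, and put
\[a=L(A)\,|\cS|\,\infn{W},\qquad b=L(A)\,(|\cP|\,M+1)\,\delta.\]
We first bound the deviation after one layer.

\begin{lemma}\label{lem:step}
If $u\in\val{\cS_{i-1}}$, $\infn{u}\le M$ and $\hat u\in\alpha^\epsilon(u)$, then
\[\sem{\cN'}_i(\hat u)\in\alpha^{a\epsilon+b}(\sem{\cN}_i(u)).\]
\end{lemma}
\begin{proof}
Fix $t\in\cS_i$ and $B\in\cP_{i-1}$. Put $p=\ps_i(B,t)$ and $q=\Wh_i(B,\hat t)$. Since $q$ is the pre-sum of a node in the group of $t$, we have $|q-p|\le\delta$ and $|q|\le|B|\infn{W}$.

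Let $y$ be the point of $[-M,M]$ nearest to $x=\hat u(B)$. For each $s\in B$ we have $u(s)\in[-M,M]$, so $y$ lies between $x$ and $u(s)$. Thus $|x-y|+|y-u(s)|=|x-u(s)|\le\epsilon$, and
\begin{align*}
\Big|qx-\sum_{s\in B}W_i(s,t)u(s)\Big|
&=\Big|q(x-y)+\sum_{s\in B}W_i(s,t)(y-u(s))+(q-p)y\Big|\\
&\le\infn{W}\sum_{s\in B}\big(|x-y|+|y-u(s)|\big)+\delta M\\
&\le|B|\infn{W}\epsilon+\delta M.
\end{align*}
Sum over $B$ and add $\delta$ for the biases. The arguments of the common activation function of $\hat t$ and $t$ then differ by at most $|\cS|\infn{W}\epsilon+(|\cP|M+1)\delta$. Hence its values differ by at most $a\epsilon+b$.\qed
\end{proof}

Iterating the lemma gives the main theorem.

\begin{theorem}\label{thm:main}
Let $v\in\val{\cS_0}$, and let $M\ge\infn{\sem{\cN}^i(v)}$ for $0\le i<k$. Then every $\hat v\in\alpha^\epsilon(v)$ satisfies
\[\sem{\cN'}(\hat v)\in\alpha^{\epsilon''}(\sem{\cN}(v)),\quad\text{where }\ \epsilon''=a^k\epsilon+b\,(1+a+\cdots+a^{k-1}).\]
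\end{theorem}
\begin{proof}
Put $\epsilon_0=\epsilon$ and $\epsilon_i=a\epsilon_{i-1}+b$. By Lemma~\ref{lem:step} and induction, $\sem{\cN'}^i(\hat v)\in\alpha^{\epsilon_i}(\sem{\cN}^i(v))$ for all $i\in[k]$, and $\epsilon_k=\epsilon''$.\qed
\end{proof}

The condition on $M$ does not restrict the network or the input. By~\eqref{eq:size}, we may always take $M=L(\cN)\infn{v}+\max_{i<k}\infn{\sem{\cN}^i(0)}$.

\paragraph{A note on the original statement.}
The proof is complete, and the rest of this section compares the result with~\cite[Theorem~2]{prabhakar}. That theorem assumes in addition that $v$ varies by at most $\epsilon$ on each group, and claims the deviation
\begin{equation}\label{eq:orig}
\epsilon^*=\frac{(2a)^k-1}{2a-1}\;L(A)\,\big(|\cP|\,L(\cN)\infn{v}+1\big)\,\delta.
\end{equation}
We read the fraction as $k$ when $2a=1$. The printed formula has $(2/a)^k$ in place of $(2a)^k$. The recurrence from which it is derived shows that this is a misprint, as noted in~\cite[footnote~4]{chau}.

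The proof in~\cite{prabhakar} starts its recurrence from an input error of $0$. It also relies on the inequality
\begin{equation}\label{eq:assume}
\infn{\sem{\cN}^i(v)}\le L(\cN)\infn{v}\qquad(0\le i<k),
\end{equation}
which is asserted in~\cite[Section~3]{prabhakar} as a consequence of Lipschitz continuity. Under these two assumptions, we recover~\eqref{eq:orig}.

\begin{corollary}
If \eqref{eq:assume} holds and $\hat v\in\alpha^0(v)$, then $\sem{\cN'}(\hat v)\in\alpha^{\epsilon^*}(\sem{\cN}(v))$.
\end{corollary}
\begin{proof}
Take $\epsilon=0$ and $M=L(\cN)\infn{v}$ in Theorem~\ref{thm:main}. Then $\epsilon''=b\sum_{j=0}^{k-1}a^j\le b\sum_{j=0}^{k-1}(2a)^j=\epsilon^*$.\qed
\end{proof}

The following examples show that neither assumption can be dropped. In each of them, all activation functions are ReLU, so $L(A)=1$. Each layer forms one group, so $|\cP|=1$. Biases are $0$ unless stated otherwise.

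\begin{example}[Input error]
Let every layer have $n$ nodes and every weight be $w>0$, with $\delta=0$. Take $v=0$ and $\hat v=\epsilon>0$. The given network outputs $0$, and the reduced network outputs $(nw)^k\epsilon=a^k\epsilon$. The bound of Theorem~\ref{thm:main} is attained, whereas $\epsilon^*=0$.
\end{example}

\begin{example}[Biases]
Take layers of sizes $1,1,2$. The hidden node has incoming weight $1$, bias $6$, and outgoing weights $1$ and $0$. Here $\delta=1$ and $a=2$. On input $v=\hat v=0$, the given network outputs $(6,0)$, and a reduced network outputs $6$ or $0$. The deviation is $6$, whereas $\epsilon^*=5$ for every value of $L(\cN)$.
\end{example}

\begin{example}[The input layer]
The case $i=0$ of~\eqref{eq:assume} is needed too, which is why our $L(\cN)$ also covers $\sem{\cN}^0$. Take layers of sizes $1,2,1$. The first hidden node has incoming weight $0.1$ and outgoing weight $1$, and both weights of the second are $0$. Here $\delta=0.1$ and $a=2$, and both $\sem{\cN}^1$ and $\sem{\cN}^2$ are $0.1$-Lipschitz. On input $v=\hat v=100$, the given network outputs $10$. The reduced network that takes its first weight from the second hidden node outputs $0$. Using $0.1$ for $L(\cN)$ would give only $\epsilon^*=5.5$.
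\end{example}

\begin{remark}
The calculation in~\cite[Lemma~3]{prabhakar} corresponds to taking $y=x$ in our identity, and then using $|x|\le\infn{u}$. The hypotheses give only $|x|\le\infn{u}+\epsilon$. Inserting this estimate would replace $a$ by $a+L(A)|\cP|\delta$, which can exceed $2a$, since two pre-sums can differ by $2|\cS|\infn{W}$. Our choice of $y$ avoids this loss. Moreover, our calculation involves only one layer, so it also proves that lemma with its original layer-dependent constants.
\end{remark}

\section{Conclusions}
The error bound for $\delta$-bisimulations follows from one identity applied to each group, and one recurrence over the layers. The argument never compares the values of two nodes of the given network, so it needs no approximate consistency and loses no factor of $2$. It uses only that each reduced weight is within $\delta$ of the corresponding pre-sums and at most $|B|\infn{W}$ in absolute value, and that each reduced bias is within $\delta$ of the biases it replaces. Theorem~\ref{thm:main} therefore also holds when the pre-sums and biases of a group are averaged.

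\begin{thebibliography}{12}

\bibitem{ashok}
Ashok, P., Hashemi, V., K\v{r}et\'{\i}nsk\'y, J., Mohr, S.: DeepAbstract: neural network abstraction for accelerating verification. In: ATVA (2020). arXiv:2006.13735

\bibitem{boldi}
Boldi, P., Velarde, O.M., Makse, H.A.: M-fibration theory with applications to weighted graphs (2026). arXiv:2608.25598

\bibitem{buchholz}
Buchholz, P.: Exact and ordinary lumpability in finite Markov chains. J. Appl. Probab. \textbf{31}(1), 59--75 (1994)

\bibitem{chau}
Chau, C., K\v{r}et\'{\i}nsk\'y, J., Mohr, S.: Syntactic vs semantic linear abstraction and refinement of neural networks. In: ATVA (2023). arXiv:2307.10891

\bibitem{girard}
Girard, A., Pappas, G.J.: Approximation metrics for discrete and continuous systems. IEEE Trans. Autom. Control \textbf{52}(5), 782--798 (2007)

\bibitem{larsen}
Larsen, K.G., Skou, A.: Bisimulation through probabilistic testing. Inf. Comput. \textbf{94}(1), 1--28 (1991)

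\bibitem{mehrabi}
Mehrabi, M., Tchamkerten, A., Yousefi, M.I.: Bounds on the approximation power of feedforward neural networks. In: ICML (2018). arXiv:1806.11416

\bibitem{michel}
Michel, F., Siegle, M.: Formal error bounds for the state space reduction of Markov chains (2024). arXiv:2403.07618

\bibitem{milner}
Milner, R.: Communication and Concurrency. Prentice Hall (1989)

\bibitem{prabhakar}
Prabhakar, P.: Bisimulations for neural network reduction. In: VMCAI (2022). arXiv:2110.03726

\bibitem{ressi}
Ressi, D., Romanello, R., Piazza, C., Rossi, S.: Neural networks reduction via lumping (2022). arXiv:2209.07475

\bibitem{xiang}
Xiang, W., Shao, Z.: Approximate bisimulation relations for neural networks and application to assured neural network compression (2022). arXiv:2202.01214

\end{thebibliography}
\end{document}
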